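\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{Counting Heads: Sharp Limits on Sparsifying the Margin-based\\ Transfer Loss for Domain Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial methods for Domain Generalization (DG) align source domains by training auxiliary classifiers, or heads, against a feature extractor. The MADG algorithm minimizes the sum of the margin disparity discrepancy (MDD) over the pairs $i<k$ of its $N$ sources, and spends one head on each pair. We determine how far this quadratic count can be lowered if the sum must be preserved within a factor $D$, for all sources and all scoring classes that contain the zero function. A head may measure the exact MDD between any two mixtures of sources. There is a threshold at $D=4$: the optimal number of heads is $\Theta(N^2)$ for every fixed $1\le D<4$, and $\Theta(N\log N)$ for every fixed $D>4$. If $D\to\infty$ and $D=N^{o(1)}$, it is $(1+o(1))N\log N/\log D$. With $\alpha N$ heads, for a fixed non-integer $\alpha>1$, the best factor is $\Theta(N^{1/\lfloor\alpha\rfloor})$. The lower bounds hold for all deterministic schemes, including adaptive ones, already for homogeneous linear scorers on one feature with zero source error. The upper bounds are explicit weighted sums. The logarithm is the price of the asymmetry of MDD: if swapping its arguments changes it by at most a factor $\beta\in[1,N]$, the optimal count for fixed $D>4$ is $\Theta(N\log(2\beta))$.
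\end{abstract}

\section{Introduction}

A classifier is often deployed on a distribution that it did not meet in training. Domain Generalization (DG) prepares for this by learning from several source domains at once. Adversarial DG methods look for features on which the sources are hard to tell apart. They measure the difference between two domains by a supremum over auxiliary classifiers \cite{bendavid,ganin}, so every difference that is measured separately adds a trained head to the network.

Dayal et al.~\cite{madg} brought the margin disparity discrepancy (MDD) of Zhang et al.~\cite{mdd} into this setting. Their algorithm, MADG, minimizes the source error plus the \emph{transfer loss}
\begin{equation}\label{eq:T}
T=\sum_{i<k}d(i,k),
\end{equation}
where $d(i,k)$ is the MDD from source $i$ to source $k$. With $N$ sources this takes $\binom N2$ heads. Their ablation studies try a star of $N-1$ heads, which lowers accuracy, and data-dependent weights, which bring no gain on average. This raises the question of whether a better choice of heads or weights could carry the same objective at linear cost.

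Two features of MDD shape the answer. It is convex on the convex hull of the sources, so a head that compares two mixtures can stand in for many pairs. It is also asymmetric, and \eqref{eq:T} evaluates each pair in one direction only. We show that the first feature permits a nearly linear number of heads, and that the second rules out a linear number.

We work with deterministic schemes, exact MDD values and worst-case multiplicative guarantees. Our contributions are the following: (i) We locate a threshold at approximation factor $4$, with $\Theta(N^2)$ heads needed for each fixed factor below it and $\Theta(N\log N)$ for each fixed factor above it; (ii) We show that the best factor with $\alpha N$ heads, for fixed non-integer $\alpha>1$, follows the staircase $\Theta(N^{1/\lfloor\alpha\rfloor})$, and we find the leading constant in the number of heads for growing subpolynomial factors; (iii) We show that asymmetry at most $\beta\le N$ costs $\Theta(N\log(2\beta))$ heads at each fixed factor above $4$; and (iv) We analyze the variants suggested by the ablations in \cite{madg}. In particular, the star preserves $T$ within no finite factor once $N\ge3$.

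\section{Related Work}

We first discuss the cost of adversarial alignment, and then the theory of approximating sums of distances. Albuquerque et al.~\cite{g2dm} bound the error on an unseen domain through the convex hull of the sources, and use one-versus-all discriminators for a symmetric divergence. Group-wise discrepancies have been proposed to make multi-source adaptation scale \cite{groupwise}. The idea of pooling sources inside a head is therefore established. MADG \cite{madg} keeps all pairs. We know of no earlier lower bound on the number of heads that its objective requires.

The closest theory concerns the average distance among $N$ points of a symmetric metric space. Indyk \cite{indyk} estimates it from random pairs. Barhum, Goldreich and Shraibman \cite{bgs} study fixed sets of pairs that work for every metric. Eskenazis, Mendel and Naor \cite{emn} prove the matching result that $o(N^{1+1/h})$ deterministic queries cannot beat the factor $2(h+1)$, and Chang \cite{chang} gives a related bound for the metric median. These results concern queries between single points. Their barriers disappear when mixtures are allowed, since $2N$ queries then give the factor $2$ (Proposition~\ref{prop:sym}). Our main lower bounds allow arbitrary mixtures.

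The pairs in \eqref{eq:T} form a transitive tournament. Yoshida \cite{yoshida} shows that tournaments have $(1\pm\eta)$-spectral sparsifiers of nearly linear size, which in particular preserve directed cuts. Such a sparsifier would suffice if all pairs shared one adversary. In \eqref{eq:T} each pair has its own supremum, and Theorem~\ref{thm:four} shows that no factor below $4$ is then possible at subquadratic size. Our asymmetry parameter is modeled on the balance of a directed graph \cite{ene,cen}. Our constructions borrow routing through midpoints from transitive-closure spanners \cite{tc}, and compare sums by bounding the congestion of a routing, as is also done in \cite{yoshida}.

\section{Preliminaries}

Let $\F$ be a class of scoring functions $f:\mathcal X\times\mathcal Y\to\R$, and let $h_f(x)=\arg\max_y f(x,y)$. Fix $\rho>0$, and write $a_+=\max(a,0)$ and $\Phi_\rho(a)=\min(1,(1-a/\rho)_+)$. The margin, the margin disparity and the MDD are \cite{mdd,madg}
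\begin{gather*}
\rho_{f}(x,y)=\tfrac12\Bigl(f(x,y)-\max_{y'\ne y}f(x,y')\Bigr),\qquad
\mathrm{disp}_P(f',f)=\mathbb E_{x\sim P}\,\Phi_\rho\bigl(\rho_{f'}(x,h_f(x))\bigr),\\
d(P,Q)=\sup_{f'\in\F}\bigl(\mathrm{disp}_Q(f',f)-\mathrm{disp}_P(f',f)\bigr).
\end{gather*}
We assume throughout that $0\in\F$. The zero function has disparity $1$ on every distribution, so $d\ge0$. An \emph{instance} consists of $\F$, $f\in\F$, $\rho$ and source distributions $S_0,\dots,S_{N-1}$ with $N\ge2$. The sources may be empirical distributions of learned features.

The \emph{profile} of $f'$ is the vector $g(f')=(\mathrm{disp}_{S_i}(f',f))_i\in\R^N$. On the space $V=\{v\in\R^N:\sum_iv_i=0\}$ define
\[
p(v)=\sup_{f'\in\F}\ip{v}{g(f')}.
\]
The MDD from the mixture with weights $\pi$ to the mixture with weights $\pi'$ is $p(\pi'-\pi)$. Thus $d(i,k)=p(e_k-e_i)$, and we write $T(p)$ for \eqref{eq:T}. A nonempty set of indices stands for the uniform mixture of those sources. Since $p$ is subadditive and positively homogeneous,
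\begin{equation}\label{eq:basic}
d(A,C)\le d(A,B)+d(B,C),\qquad d(A,B)\le\frac1{|A||B|}\sum_{i\in A,\,k\in B}d(i,k).
\end{equation}

\begin{definition}
A \emph{head} is an ordered pair of mixtures, identified with $v=\pi'-\pi$. A \emph{scheme with $m$ heads} is a deterministic procedure that chooses at most $m$ heads one after another, receives the value $p(v)$ of each, and outputs a number $\widehat T$. It has no other access to the sources. Its \emph{distortion} is at most $D$ if $T\le\widehat T\le DT$ on every instance. A scheme is \emph{linear} if $\widehat T=\sum_l w_lp(v_l)$, with the heads $v_l$ and the weights $w_l\ge0$ chosen in advance.
\end{definition}

Let $D^*(N,m)$ be the infimum of the distortions of schemes with $m$ heads, and let $m^*(N,D)$ be the least number of heads that achieves distortion $D$. MADG itself is the linear scheme with $m=\binom N2$ and $D=1$. The letter $C$ denotes absolute constants.

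\section{The Number of Adversarial Heads: Theory}\label{sec:theory}

We first show that a very small scoring class produces arbitrary discrepancy patterns, which reduces lower bounds to a geometric question (Lemmas~\ref{lem:real} and~\ref{lem:ind}). We then locate the threshold (Lemma~\ref{lem:spike} and Theorem~\ref{thm:four}). Next we treat small budgets (Lemma~\ref{lem:hide}, Theorem~\ref{thm:stair} and Corollary~\ref{cor:main}), and finally bounded asymmetry (Theorem~\ref{thm:beta}). The schemes behind the upper bounds are described in Section~\ref{sec:method}. All proofs are in the Appendix.

For a finite nonempty $K\subset\R^N$, put $p_K(v)=\max_{g\in K}\ip vg_+$.

\begin{lemma}\label{lem:real}
Let $K\subset[-W,W]^N$ have at most $M$ elements, and let $\kappa=1/(4W(M+1)^2)$. Take two classes, $\mathcal X=\R$ and $\F=\{f_w:x\mapsto(wx,-wx)\mid w\in\R\}$. There are sources, all labeled by the sign of $x$, on which $f=f_{M+1}$ has zero margin loss and $p=\kappa p_K$.
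\end{lemma}

\begin{lemma}\label{lem:ind}
Consider a scheme with $m$ heads and distortion $D$, and a finite $K\subset[-W,W]^N$. There are $v_1,\dots,v_m\in V$ such that every finite $K'\subset[-W,W]^N$ with $p_{K'}(v_l)=p_K(v_l)$ for all $l$ satisfies $T(p_{K'})\le D\,T(p_K)$.
\end{lemma}

To prove a lower bound we thus start from a background $K$, and add profiles that raise $T$ without changing any head. Our backgrounds are cubes with a downward slope. Let $\omega=(0,1,\dots,N-1)$, and for $s>0$ let $K_s=\{z-\omega/s:z\in\{\pm1\}^N\}$ and $p_s=p_{K_s}$. Then
\begin{equation}\label{eq:ps}
p_s(v)=\Bigl(\|v\|_1-\frac{\ip v\omega}{s}\Bigr)_+,\qquad
T(p_s)=\sum_{i<k}\Bigl(2-\frac{k-i}s\Bigr)_+\le2Ns,\qquad T(p_{1/2})=0.
\end{equation}
The next lemma limits the number of individual pairs that a collection of heads can monitor.

\begin{lemma}\label{lem:spike}
For any $v_1,\dots,v_m\in V$ there are numbers $\xi_{ik}\ge0$ with $\sum_{i\ne k}\xi_{ik}\le m$ such that the vectors $z^{ik}=2(e_k-e_i)/(1+\xi_{ik})$ satisfy $\ip{v_l}{z^{ik}}\le\|v_l\|_1$ for all $l$ and all $i\ne k$.
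\end{lemma}

\begin{theorem}\label{thm:four}
(a) For $m\ge N$, we have $D^*(N,m)\ge4-26\sqrt m/N$.

(b) For every integer $b\ge24$, there is a linear scheme with at most $4bN(1+\log_2N)$ heads and distortion at most $4+84/b$.
\end{theorem}

\noindent\textbf{Remark 1:} The constant $4$ is a product of two factors of $2$. A pair without a head of its own has to be covered in two legs. Splitting at the midpoint halves the gap $k-i$, so each leg also serves two different gaps.

\medskip
We turn to small budgets. The \emph{reach} of a nonzero $v\in V$ is $2\ip v\omega/\|v\|_1$, so the head $e_k-e_i$ has reach $k-i$. The following lemma is the main step. It shows that each wide band of reaches needs almost $N$ heads of its own, however the mixtures are chosen.

\begin{lemma}\label{lem:hide}
Let $0<\theta<1$, $256/\theta^2\le L\le N$ and $0<s\le L$. Consider finitely many nonzero $v_l\in V$, of which at most $(1-\theta)N$ have reach in $(s,L)$. There is $z\in[-1,1]^N$ such that $g=z/2-\omega/L$ satisfies
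\[
\ip{v_l}g\le p_s(v_l)\quad\text{for all }l,\qquad\qquad\sum_{i<k}(g_k-g_i)_+\ge2^{-11}\theta^2NL .
\]
\end{lemma}

\begin{theorem}\label{thm:stair}
Let $q\ge1$ be an integer and $0<\delta<1$.

(a) Every scheme with at most $(1-\delta)(q+1)N$ heads has distortion at least $2^{-25}\delta^5N^{1/q}$.

(b) Some linear scheme with at most $(1+\delta)qN$ heads has distortion at most $C\delta^{-2}N^{1/q}$.
\end{theorem}

The constants do not depend on $q$, which may therefore grow with $N$. Together the two theorems give the following tradeoff.

\begin{corollary}\label{cor:main}
As $N\to\infty$:
\begin{enumerate}
\item[(a)] $m^*(N,D)=\Theta(N^2)$ for fixed $1\le D<4$, and $m^*(N,D)=\Theta(N\log N)$ for fixed $D>4$;
\item[(b)] $m^*(N,D)=(1+o(1))\,N\log N/\log D$ if $D\to\infty$ and $D=N^{o(1)}$;
\item[(c)] $D^*(N,\lfloor\alpha N\rfloor)=\Theta(N^{1/\lfloor\alpha\rfloor})$ for every fixed non-integer $\alpha>1$.
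\end{enumerate}
\end{corollary}

\noindent\textbf{Remark 2:} The best distortion has order $\sqrt N$ both with $2.01N$ heads and with $2.99N$ heads. With $3.01N$ heads it drops to order $N^{1/3}$.

\medskip
\noindent\textbf{Remark 3:} Each lower bound produces two instances with the same $\F$ and $f$, zero source margin loss, and the same value on every head. An objective computed from these quantities cannot prefer the instance whose transfer loss is smaller.

\medskip
The instances behind Theorem~\ref{thm:stair}(a) are very asymmetric, and a particular scoring class may be less so. Call an instance \emph{$\beta$-balanced} if $d(Q,P)\le\beta\,d(P,Q)$ for all mixtures $P,Q$ of its sources. Equivalently, $p(-v)\le\beta p(v)$ on $V$.

\begin{theorem}\label{thm:beta}
Fix $D>4$. For $1\le\beta\le N$, the least number of heads that achieves distortion $D$ on all $\beta$-balanced instances is $\Theta(N\log(2\beta))$, with constants that depend only on $D$. A linear scheme attains this order.
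\end{theorem}

\section{Pooled Heads: Methodology}\label{sec:method}

Both of our schemes join each pair $i<k$ by chains of mixtures that move to the right, and add up the MDD along the chains. The triangle inequality in \eqref{eq:basic} then gives $\widehat T\ge T$. The mixtures are \emph{blocks}: a block of level $t\ge0$ is a set $\{n2^t,\dots,(n+1)2^t-1\}$ with $n$ an integer, its index.

\medskip
\noindent\textbf{Midpoint scheme.} This is the scheme of Theorem~\ref{thm:four}(b). Let $B_t(i,k)$ be the block of level $t$ that contains $\lfloor(i+k)/2\rfloor$. We want its size to be about $(k-i)/b$, and we interpolate between levels so that the load stays even where the level changes. Put $\nu(\ell)=\log_2\max(1,\ell/b)$ and $\varphi_t(\ell)=(1-|\nu(\ell)-t|)_+$, so that $\sum_{t\ge0}\varphi_t(\ell)=1$. Define
\begin{equation}\label{eq:mid}
\widehat T=\sum_{i<k}\ \sum_{t:\,\varphi_t(k-i)>0}\varphi_t(k-i)\Bigl(d\bigl(i,B_t(i,k)\bigr)+d\bigl(B_t(i,k),k\bigr)\Bigr).
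\end{equation}
Terms with the same two mixtures share one head.

\medskip
\noindent\textbf{Stride scheme.} This is the scheme of Theorem~\ref{thm:stair}(b). Let $b=2^a$ be the least power of two with $b\ge136/\delta$, and let $r=\lceil(\log_2N)/q\rceil$. Write $B^\pm_t(j)$ for the blocks of level $t$ with indices $\lfloor j/2^t\rfloor\pm3$. Call $j$ a \emph{$\sigma$-station} if $b$ divides $\lfloor j/2^\sigma\rfloor$. A pair with gap $\ell=k-i<32b$ uses the chain $i\to i+1\to\dots\to k$. Any other pair uses the following chain.
\begin{enumerate}
\item Take the largest $\sigma\in\{0,r,\dots,(q-1)r\}$ with $32b2^\sigma\le\ell$. Define $\tau$ by $32\cdot2^\tau\le\ell<64\cdot2^\tau$, so that $\tau\ge\sigma+a$.
\item Let $i'$ be the first $\sigma$-station among $i,i+2^\sigma,\dots$, and $k'$ the first among $k,k-2^\sigma,\dots$. Join $i$ to $i'$, and $k'$ to $k$, by strides of length $2^\sigma$.
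\item Join $i'\to B^+_{\sigma+a}(i')\to\dots\to B^+_\tau(i')\to B^-_\tau(k')\to\dots\to B^-_{\sigma+a}(k')\to k'$, going up and then down one level at a time.
\end{enumerate}
Each link is a head, weighted by the number of chains that use it. A stride serves both as the way out of one source and as the way into another. This is why each scale costs about $N$ heads and not $2N$.

\medskip
\noindent\textbf{Minimax optimization.} Each $\widehat T$ is a nonnegative combination of MDD terms, so it can replace $T$ in the minimax problem of \cite{madg}. The bound $T\le\widehat T\le DT$ holds for all classifiers and feature extractors at once. A minimizer of the source loss plus $\widehat T$ therefore minimizes the source loss plus $T$ within a factor $D$.

\section{More Analysis and Theoretical Ablations}

\noindent\textbf{Using $N-1$ heads.} The reduced design tested in \cite{madg} compares the first source with each of the others. The next result identifies the only design of this size with a finite guarantee.

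\begin{proposition}\label{prop:path}
If the heads are chosen in advance and the distortion is finite, then they include a positive multiple of $e_{j+1}-e_j$ for every $0\le j\le N-2$. In particular the star has infinite distortion for $N\ge3$. The best distortion with $N-1$ heads chosen in advance is exactly $\lfloor N^2/4\rfloor$.
\end{proposition}

\noindent\textbf{Removing the mixtures.} Keeping a fixed subset of the heads of MADG is polynomially worse than pooling.

\begin{proposition}\label{prop:pairs}
Fix an integer $h\ge1$. If $o(N^{1+1/h})$ heads are chosen in advance and each compares two single sources, then the distortion is at least $(h+1)^2-o(1)$.
\end{proposition}

\noindent\textbf{Dynamic weights.} The lower bounds of Section~\ref{sec:theory} allow any function of the head values, including the data-dependent weights tested in \cite{madg}. The upper bounds use constant weights. Dynamic weights thus improve none of the rates in Corollary~\ref{cor:main}.

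\medskip
\noindent\textbf{Using both directions.} In \cite{madg}, $T$ is a proxy for the diameter $\epsilon=\max_{i,k}d(i,k)$, which appears in the generalization bound. The diameter and the two-sided sum $T^{\leftrightarrow}=\sum_{i\ne k}d(i,k)$ are cheaper to approximate than the proxy. The upper bound below is the one-versus-all idea of \cite{g2dm}, and the lower bound shows that it is nearly optimal.

\begin{proposition}\label{prop:sym}
For each of the targets $\epsilon$ and $T^{\leftrightarrow}$, there are $2N$ heads, chosen in advance, that achieve distortion $2-2/N$. Every scheme with $m$ heads has distortion at least $2/\bigl(1+\frac m{N(N-1)}\bigr)$.
\end{proposition}

Moreover, Lemma~\ref{lem:real} with $K=\{-\omega\}$ gives $T=0<\epsilon$. When the sources have no meaningful order, both facts favor a two-sided objective.

\section{Conclusion}

We determined the worst-case number of heads that deterministic schemes need in order to preserve the transfer loss of MADG. Pooling lowers it from $\binom N2$ to $\Theta(N\log N)$ at any fixed distortion above $4$. Below $4$ the quadratic order is unavoidable, and a linear budget forces polynomial distortion.

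The results concern relative error in the exact MDD, and the hard instances have small absolute discrepancies. They do not cover additive error, the cross-entropy surrogate used in implementations, or randomized schemes that need only succeed on each instance with high probability. The savings are asymptotic, and we make no claim about benchmark accuracy. The boundary cases $D=4$ and integer $\alpha$ remain open.

\appendix
\section{Proofs}

Zero heads carry no information and are discarded. By homogeneity we may rescale the other heads to $\|v\|_1=2$ when comparing two functions $p_K$ and $p_{K'}$ on them.

\subsection{Proof of Lemma~\ref{lem:real}}

List $K$ as $g^1,\dots,g^M$, with repetitions if needed. Let $G:\R\to\R^N$ be linear between consecutive integers, with $G(n)=g^n$ for $1\le n\le M$ and $G=0$ outside $(0,M+1)$. For $1\le n\le M+1$ put $c(n)=n\,(G(n-1)-2G(n)+G(n+1))$. Then
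\[
G(w)=\sum_{n=1}^{M+1}c(n)\,(1-w/n)_+\qquad(w\ge0),
\]
because both sides are piecewise linear, vanish for $w\ge M+1$, and have the same change of slope at each positive integer. Taking $w=0$ gives $\sum_nc(n)=0$. Also $\kappa|c_i(n)|\le1/(M+1)$.

We may therefore let $S_i$ give mass $1/(M+1)+\kappa c_i(n)$ to the pair $\{\pm\rho/n\}$, split evenly. Positive points get the first label and negative points the second. At $\pm\rho/n$, the margin of $f_w$ for the true label is $w\rho/n$. So $f=f_{M+1}$ has zero margin loss and $h_f$ is the true label. The disparity of $f_w$ at these points is $(1-w/n)_+$ for $w\ge0$, and $1$ for $w\le0$. Hence for every $w$ the profile of $f_w$ is $\kappa G(w)$ plus a constant vector. For $v\in V$ we get $p(v)=\kappa\sup_w\ip v{G(w)}=\kappa p_K(v)$.\qed

\subsection{Proof of Lemma~\ref{lem:ind}}\label{app:ind}

Let $M=2(m+N^2)$ and take $\kappa$ from Lemma~\ref{lem:real}. Run the scheme, answering each head $v$ by $\kappa p_K(v)$. Let $v_1,\dots,v_m$ be its heads, padded with zeros if needed.

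Let $K'$ be as in the statement. From each of $K$ and $K'$, keep one maximizer of $\ip v\cdot$ for every $v$ among the $v_l$ and the $e_k-e_i$. This leaves at most $M/2$ vectors in each set and preserves all these values. Realize both reduced sets by Lemma~\ref{lem:real}, with the same $\kappa$. By induction on the number of heads chosen, the scheme follows the run above on both instances, and so gives the same output $\widehat T$. Thus $\kappa T(p_{K'})\le\widehat T\le D\kappa T(p_K)$.\qed

\medskip
We record two extensions. First, all pairwise values were preserved, so the lemma also holds for the targets $\epsilon$ and $T^{\leftrightarrow}$.

Second, it holds for schemes that are correct only on $\beta$-balanced instances, provided $p_K$ and $p_{K'}$ are $\beta$-balanced. To see this, put
\begin{equation}\label{eq:bal}
p^{[\beta]}(v)=\max\bigl(p(v),\,p(-v)/\beta\bigr).
\end{equation}
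For any finite $J$ and $\beta\ge1$, the function $p_J^{[\beta]}=p_{J\cup(-J/\beta)}$ is $\beta$-balanced. If $J\subset K$ and $p_K$ is $\beta$-balanced, then $p_J\le p_J^{[\beta]}\le p_K$. So we may replace each reduced set $J$ by $J\cup(-J/\beta)$, which has at most $M$ elements, without changing the preserved values.

\subsection{Proof of Lemma~\ref{lem:spike}}

Normalize $\|v_l\|_1=2$ and put $\xi_{ik}=\max_l(v_{l,k}-v_{l,i}-1)_+$. Then $\ip{v_l}{z^{ik}}\le2$. The positive and negative parts $v^+,v^-$ of a normalized head are probability vectors. Hence
\[
(v_k-v_i-1)_+\le(v^+_k+v^-_i-1)_+\le v_k^+v_i^- .
\]
The right side sums to $1$ over all $(i,k)$, so $\sum_{i\ne k}\xi_{ik}\le m$.\qed

\subsection{Proof of Theorem~\ref{thm:four}}

\textbf{Part (a).} Put $A=\sqrt{N+2m}$ and $s=\lceil A/4\rceil$. We show that any distortion $D$ achieved with $m$ heads satisfies
\begin{equation}\label{eq:four}
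D\ge4-\frac{16s}N-\frac{A^2}{Ns}.
\end{equation}
This is trivial if $4s>N$, so assume $4s\le N$. Apply Lemma~\ref{lem:ind} to $K_s$ with $W=N+2$, and Lemma~\ref{lem:spike} to the resulting heads. Let $K'=K_s\cup\{z^{ik}-\omega/s:i<k\}$. By \eqref{eq:ps}, the new vectors change no head. Since $4/(1+\xi)\ge4-4\xi$,
\[
T(p_{K'})\ge\sum_{\ell=1}^{4s}(N-\ell)\Bigl(4-\frac\ell s\Bigr)-4m\ge(N-4s)(8s-2)-4m\ge8Ns-32s^2-2A^2 .
\]
As $T(p_{K'})\le2NsD$, this proves \eqref{eq:four}. Its right side is at least $4-(8A+16)/N$. Finally, $8A+16\le26\sqrt m$ when $m\ge N\ge2$.

\medskip
\noindent\textbf{Part (b).} Suppose $\varphi_t(\ell)>0$, where $\ell=k-i$. Then $\ell<b2^{t+1}$, and if $t\ge1$ also $\ell>b2^{t-1}$. Every $j\in B_t(i,k)$ satisfies
\begin{equation}\label{eq:near}
|2(j-i)-\ell|=|2(k-j)-\ell|\le2^{t+1}-1 .
\end{equation}
This bound is $1$ if $t=0$, and at most $4\ell/b\le\ell/6$ if $t\ge1$. In both cases the block lies in $[i,k]$, so \eqref{eq:mid} is well defined. At most $1+\log_2N$ levels occur. For each level, each source is joined to at most $2b$ blocks on each side. This gives the number of heads.

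By the second inequality in \eqref{eq:basic},
\[
\widehat T\le\sum_{i<k}\sum_t\varphi_t(k-i)\,2^{-t}\sum_{j\in B_t(i,k)}\bigl(d(i,j)+d(j,k)\bigr).
\]
Fix $i<j$ and consider the occurrences of $d(i,j)$ as a first leg. The slope of $\nu$ at $u$ is at most $1/(\max(b,u)\ln2)$. So \eqref{eq:near} gives $|\nu(\ell)-\nu(2(j-i))|\le7/b$ in each occurrence, and therefore
\[
\varphi_t(\ell)\le\psi_t:=\bigl(1+7/b-|\nu(2(j-i))-t|\bigr)_+ .
\]
At most three $\psi_t$ are nonzero, and each is at most $\varphi_t(2(j-i))+7/b$. Hence $\sum_t\psi_t\le1+21/b$.

For a given $t$, the block is determined by $j$, and at most $2^{t+1}$ values of $k$ put $\lfloor(i+k)/2\rfloor$ in it. The total coefficient of $d(i,j)$ from first legs is thus at most $2(1+21/b)$. The same argument applies to second legs. So $\widehat T\le(4+84/b)T$.\qed

\subsection{Proof of Lemma~\ref{lem:hide}}

Let $h=\lfloor\theta L/32\rfloor$, so that $N\ge h\ge\theta L/64\ge4/\theta$. Split the indices into intervals with sizes in $[h,2h)$. There are at most $\theta N/4$ of them. Impose the following homogeneous linear equations on $z\in[-1,1]^N$:
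\[
\ip{v_l}z=0\ \text{ if $v_l$ has reach in $(s,L)$};\qquad
\sum_{i\in I}z_i=0\ \text{ and }\sum_{i,k\in I,\ i<k}(z_k-z_i)=0\ \text{ for each interval }I.
\]
These are at most $(1-\theta/2)N$ equations, and they define a polytope that contains $0$. Let $z$ be a vertex. A vertex has $N$ linearly independent tight constraints, so at least $\theta N/2$ coordinates of $z$ equal $\pm1$. (This counting argument is standard; see \cite{bf}.)

Let $v$ be one of the $v_l$, normalized to $\|v\|_1=2$, and let $u=\ip v\omega$ be its reach. Always $\ip vg\le1-u/L$. We compare $\ip vg$ with $p_s(v)=(2-u/s)_+$.
\begin{itemize}
\item If $u\ge L$, then $\ip vg\le0$.
\item If $s<u<L$, then $\ip vg=-u/L<0$.
\item If $0\le u\le s$, then $\ip vg\le1\le2-u/s$.
\item If $u<0$, then $\ip vg\le1+|u|/L\le2+|u|/s$.
\end{itemize}
This proves the first claim.

On each interval $I$, the two equations for $I$ give
\[
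\sum_{i,k\in I,\ i<k}(z_k-z_i)_+=\frac14\sum_{i\in I}\sum_{k\in I}|z_k-z_i|\ge\frac{|I|}4\sum_{i\in I}|z_i| .
\]
Summed over the intervals, this is at least $\theta hN/8$. Also $\sum_{i,k\in I,\,i<k}(k-i)\le|I|^3/6\le h^2|I|$. Since $(g_k-g_i)_+\ge\frac12(z_k-z_i)_+-(k-i)/L$ for $i<k$, the pairs inside intervals alone give
\[
\sum_{i<k}(g_k-g_i)_+\ge\frac{\theta hN}{16}-\frac{h^2N}L\ge\frac{\theta hN}{32}\ge\frac{\theta^2NL}{2^{11}} .
\]
This proves the second claim.\qed

\subsection{Proof of Theorem~\ref{thm:stair}}

\textbf{Part (a).} Put $\theta=\delta/2$ and $s_0=256/\theta^2$. If $N\le s_0$, the claimed bound is below $1$ and there is nothing to prove. Otherwise let $R=(N/s_0)^{1/q}$, $s_{-1}=1/2$ and $s_j=s_0R^j$ for $0\le j\le q$. Use the background
\[
p=\sum_{j=0}^q\frac{p_{s_{j-1}}}{s_j}.
\]
This is $p_K$ for the Minkowski sum $K$ of the sets $(K_{s_{j-1}}\cup\{0\})/s_j$. By \eqref{eq:ps}, $T(p)\le2qN/R$. Apply Lemma~\ref{lem:ind} with $W=(q+1)(2N+1)$ to obtain heads $v_l$.

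Call $j$ \emph{sparse} if at most $(1-\theta)N$ heads have reach in $(s_{j-1},s_j)$. These bands are disjoint, and $m\le(1-2\theta)(q+1)N\le(1-\theta)^2(q+1)N$. So at least $\theta(q+1)$ indices are sparse.

For each sparse $j$, take $g^j$ from Lemma~\ref{lem:hide} with $s=s_{j-1}$ and $L=s_j$, and add it to $K_{s_{j-1}}$. The new Minkowski sum still lies in $[-W,W]^N$. It defines a function $p'$ that agrees with $p$ on every head, because each summand does. Each sparse summand contributes at least $2^{-11}\theta^2N$ to $T(p')$, and the others contribute nonnegative amounts. Lemma~\ref{lem:ind} gives
\[
D\ge\frac{2^{-11}\theta^3(q+1)N}{2qN/R}\ge2^{-12}\theta^3R\ge2^{-12}\theta^3\frac{N^{1/q}}{s_0}=2^{-25}\delta^5N^{1/q}.
\]

\medskip
\noindent\textbf{Part (b).} Put $Q=2^r\le2N^{1/q}$, and consider a pair with gap $\ell\ge32b$. The choice of $\sigma$ and the inequality $2^{qr}\ge N$ give
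\begin{equation}\label{eq:gap}
\ell<32\,Q\,2^{\sigma+a}.
\end{equation}
Each walk to a station takes fewer than $b$ strides, so $i'-i$ and $k-k'$ are less than $2^{\sigma+a}$.

From the definition, $B_t^+(j)\subset(j+2^{t+1},j+2^{t+2})$ and $B_t^-(j)\subset(j-2^{t+2},j-2^{t+1})$. Thus, for $t\ge\sigma+a$,
\begin{equation}\label{eq:loc}
B^+_t(i')\subset(i,\,i+5\cdot2^t),\qquad B^-_t(k')\subset(k-5\cdot2^t,\,k).
\end{equation}
In particular the chain stays in $[i,k]$. The block $B_t^\pm(j)$ determines $B^\pm_{t+1}(j)$. At least $2^t$ indices lie strictly between these two blocks, since $n-1\le2\lfloor n/2\rfloor\le n$. We sort the heads into three families and assign each head a level.

\emph{Strides} $(j,j+2^\sigma)$ have level $t=\sigma$, and there are at most $qN$ of them. A pair with gap at least $32b$ that uses a given stride has its left end among $b$ indices or its right end among $b$ indices. By \eqref{eq:gap} there are at most $64b^2Q2^t$ such pairs. If $t=0$, the shorter pairs add at most $(32b)^2$. So the weight is at most $Cb^2Q2^t$.

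\emph{Station heads} $(i',B_t^+(i'))$ and $(B_t^-(k'),k')$ have level $t=\sigma+a$. For each $\sigma$ that is used there are at most $N/b+2^\sigma\le2N/b$ stations. So there are at most $4qN/b$ station heads. A station is reached from at most $b$ indices on each side, so by \eqref{eq:gap} the weight is at most $32bQ2^t$.

\emph{Block heads} of level $t\ge a$ are of three kinds: $(B_t^+,B_{t+1}^+)$, $(B_{t+1}^-,B_t^-)$ and $(B_t^+,B_t^-)$. A head of the first two kinds is determined by its block of level $t$. In the third kind, the left block leaves at most $64$ choices for the right one. So there are at most $\sum_{t\ge a}66N/2^t=132N/b$ block heads. By \eqref{eq:loc}, such a head confines one end of the pair to $5\cdot2^t$ indices. By \eqref{eq:gap}, the gap is less than $32Q2^t$. So the weight is at most $160Q4^t$.

The total number of heads is at most $(1+136/b)qN\le(1+\delta)qN$.

It remains to bound $\widehat T$. Let $A_t$ be the sum of $d(i,k)$ over the pairs with $2^{t-2}\le k-i\le2^{t+6}$, so that $\sum_tA_t\le9T$. We claim that, at each level $t$,
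\begin{equation}\label{eq:cap}
2^t\sum_{\text{strides}}d\le4A_t,\qquad2^t\sum_{\text{station heads}}d\le2A_t,\qquad4^t\sum_{\text{block heads}}d\le3A_t .
\end{equation}
The first inequality is immediate for $t=0$. For $t\ge1$, sum $d(j,j+2^t)\le d(j,j+n)+d(j+n,j+2^t)$ over $j$ and over the integers $n\in[2^t/4,\,3\cdot2^t/4]$. There are at least $2^{t-1}$ such $n$, and the right sides add up to at most $2A_t$.

For the other two, apply the second inequality in \eqref{eq:basic} to each head $(A,B)$. The set $A\times B$ has $2^t$ elements for a station head, and at least $4^t$ for a block head. All its pairs have gaps in $[2^t,64\cdot2^t]$. Distinct heads of the same kind and level have disjoint sets $A\times B$. This proves \eqref{eq:cap}.

Combining \eqref{eq:cap} with the bounds on the weights gives $\widehat T\le Cb^2Q\sum_tA_t$. Since $b\le272/\delta$, the distortion is at most $C\delta^{-2}N^{1/q}$.\qed

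\subsection{Proof of Corollary~\ref{cor:main}}

(a) For $D<4$, Theorem~\ref{thm:four}(a) gives $\max(m^*,N)\ge(4-D)^2N^2/26^2$, and $\binom N2$ heads always suffice. For $D>4$, the upper bound is Theorem~\ref{thm:four}(b). For the lower bound take $\delta=1/2$ and $q=\lfloor\log N/\log(2^{31}D)\rfloor$, which is positive for large $N$. By Theorem~\ref{thm:stair}(a), a scheme with at most $(q+1)N/2$ heads has distortion at least $2D$.

(b) Put $u=\log N/\log D$, so that $u\to\infty$, and fix $\delta$. With $q=\lceil(1+\delta)u\rceil$, the distortion in Theorem~\ref{thm:stair}(b) is at most $C\delta^{-2}D^{1/(1+\delta)}$, which is eventually below $D$. With $q=\lfloor(1-\delta)u\rfloor$, the bound in Theorem~\ref{thm:stair}(a) is at least $2^{-25}\delta^5D^{1/(1-\delta)}$, which eventually exceeds $D$. Hence $(1-\delta)^2\le m^*/(uN)\le(1+\delta)^2+o(1)$ for large $N$. Now let $\delta\to0$.

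(c) Take $q=\lfloor\alpha\rfloor$ and $\delta$ with $(1+\delta)q<\alpha<(1-\delta)(q+1)$ in Theorem~\ref{thm:stair}.\qed

\subsection{Proof of Theorem~\ref{thm:beta}}

\textbf{Upper bound.} Let $U$ be the set of all indices. By \eqref{eq:basic},
\begin{equation}\label{eq:pool}
\sum_i\bigl(d(i,U)+d(U,i)\bigr)\le\frac2N\,T^{\leftrightarrow},
\end{equation}
and balance gives $T^{\leftrightarrow}\le(1+\beta)T$. Put $\eta=\min(1,(D-4)/2)$ and $s=\eta N/(2(1+\beta))$. For pairs with gap at most $s$, replace $d(i,k)$ by $d(i,U)+d(U,k)$. This uses $2N$ heads. Each head is used at most $s$ times, so these terms add up to at most $\eta T$.

For the remaining pairs, use their terms in \eqref{eq:mid} with $b=\lceil84/\eta\rceil$. These add up to at most $(4+\eta)T$. They involve only the level $0$ and the levels with $s/(2b)<2^t<2N/b$. That is $O(\log(2\beta/\eta))$ levels, with at most $4bN$ heads each.

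\medskip
\noindent\textbf{Lower bound.} We use the balanced form of Lemma~\ref{lem:ind} from Appendix~\ref{app:ind}. First take $K=\{0\}$ and $W=1$. If $m<N-1$, some nonconstant $g\in[-1,1]^N$ is orthogonal to all heads. Then $K'=\{\pm g\}$ is balanced and has $T>0$, a contradiction. So $m\ge N-1$. This proves the bound when $\beta<R^2$, where $R=2^{17}D$.

Now let $\beta\ge R^2$. Put $q=\lfloor\log\beta/(2\log R)\rfloor\ge1$ and $s_j=R^jN/\sqrt\beta$. Then $s_0\ge1$, $s_1\ge1024$ and $s_q\le N$. Let $p=\sum_{j=1}^qp_{s_{j-1}}/s_j$, and take $p^{[\beta]}$ from \eqref{eq:bal} as the background, with $W=q(2N+1)$. For $N/\sqrt\beta\le s\le N$,
\[
\frac1\beta\sum_{i<k}p_s(e_i-e_k)\le\frac1\beta\cdot\frac{N^2}2\cdot\frac{3N}s\le2Ns .
\]
Together with \eqref{eq:ps}, this gives $T(p^{[\beta]})\le4qN/R$.

Suppose $m\le qN/4$. At most $m$ of the vectors $\pm v_l$ have positive reach. So at least $q/2$ of the bands $(s_{j-1},s_j)$ contain the reaches of at most $N/2$ of them. In each such band apply Lemma~\ref{lem:hide} with $\theta=1/2$ to all the vectors $\pm v_l$, and enlarge that summand as in the proof of Theorem~\ref{thm:stair}(a). The resulting $p'$ agrees with $p$ on every $\pm v_l$, so $(p')^{[\beta]}$ agrees with $p^{[\beta]}$ on every $v_l$. But
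\[
T\bigl((p')^{[\beta]}\bigr)\ge T(p')\ge2^{-14}qN=2D\cdot\frac{4qN}R,
\]
which contradicts Lemma~\ref{lem:ind}. Hence $m>qN/4=\Omega(N\log\beta)$.\qed

\subsection{Proof of Proposition~\ref{prop:path}}

Each $v\in V$ equals $\sum_{n=0}^{N-2}F_n(v)(e_{n+1}-e_n)$, where $F_n(v)=\sum_{i>n}v_i$. Suppose no head is a positive multiple of $e_{j+1}-e_j$. Let $g$ have increments $g_{j+1}-g_j=1$ and $g_{n+1}-g_n=-\Lambda'$ for $n\ne j$.

A nonzero head with all $F_n(v)\ge0$ has $F_n(v)>0$ for some $n\ne j$. So for large $\Lambda'$ all such heads satisfy $\ip vg\le0$. Next let $p(v)=\Lambda\max_n(-F_n(v))_+$, which has the form $p_K$. For large $\Lambda$ all the other heads satisfy $\ip vg\le p(v)$. Adding $g$ to $K$ therefore changes no head, but raises $T$ from $0$ to a positive value. Realizing both sets by Lemma~\ref{lem:real}, with the same $M$ and $W$, shows that the distortion is infinite.

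So a design with $N-1$ heads must be the path. The sum $\widehat T=\sum_n(n+1)(N-1-n)\,d(n,n+1)$ satisfies $T\le\widehat T\le\lfloor N^2/4\rfloor T$. For the converse, take $j=\lfloor N/2\rfloor-1$ and two vectors $g,g'$ with increment $1$ at $j$. Let all other increments be $-1$ for $g$ and $0$ for $g'$. Then $p_{\{g\}}$ and $p_{\{g'\}}$ agree on the path, and their transfer losses are $1$ and $\lfloor N^2/4\rfloor$. Lemma~\ref{lem:real} completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:pairs}}

We combine the slope in \eqref{eq:ps} with the usual argument for metric queries, which sets aside vertices of high degree and counts balls (compare \cite{bgs,chang,emn}). View the heads as the edges of an undirected graph. Choose $\Delta\to\infty$ with $m/N=o(\Delta)$ and $\Delta^h=o(N)$. Then choose $s$ with $\Delta^h=o(s)$ and $s=o(N)$. Call a vertex a hub if its degree exceeds $\Delta$. There are $o(N)$ hubs.

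Let $a_j=2h+2$ for hubs and $a_j=1$ otherwise, and let $K=\{z-\omega/s:z_j=\pm a_j\text{ for all }j\}$. Then $p_K(e_k-e_i)=(a_i+a_k-(k-i)/s)_+$ for $i\ne k$. Each hub contributes $O(s)$ to $T$, so $T(p_K)\le(2+o(1))Ns$.

For each non-hub $i$, define $z^i_j=0$ on hubs and $z^i_j=2\min(\mathrm{dist}(i,j),h+1)$ otherwise, with distances taken in the graph without its hubs. On every edge $\{j,j'\}$ we have $|z^i_j-z^i_{j'}|\le a_j+a_{j'}$. So adding all the vectors $z^i-\omega/s$ to $K$ changes no head.

After this addition, for each non-hub $i$, all but $O(\Delta^h)$ non-hubs $k>i$ have $p(e_k-e_i)\ge(2h+2-(k-i)/s)_+$. The sum of the right side over all pairs $i<k$ is $(2(h+1)^2-o(1))Ns$. The exceptional pairs and the pairs that contain a hub account for $o(Ns)$ of it. Realizing both sets by Lemma~\ref{lem:real} gives the claim.\qed

\subsection{Proof of Proposition~\ref{prop:sym}}

Use the heads $(i,U)$ and $(U,i)$. For $T^{\leftrightarrow}$, output $N-1$ times the left side of \eqref{eq:pool}. For $\epsilon$, output $\max_id(i,U)+\max_kd(U,k)$. By \eqref{eq:basic} and $d(i,i)=0$, each output lies between its target and $2-2/N$ times its target.

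For the lower bound, apply Lemma~\ref{lem:ind} to $K=\{\pm1\}^N$ with $W=2$. Here every pair has discrepancy $2$. Adding the vectors $z^{ik}$ of Lemma~\ref{lem:spike} changes no head, and makes the discrepancy of $(i,k)$ at least $4/(1+\xi_{ik})$. By Jensen's inequality, the average over ordered pairs, and hence also the maximum, becomes at least $4/\bigl(1+\frac m{N(N-1)}\bigr)$.\qed

\end{document}
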